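\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\uQ}{\underline{\mathfrak{Q}}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[]{Sharp iteration complexity of the Stochastic Dynamic Cutting Plane method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the iteration complexity of StoDCuP (Stochastic Dynamic Cutting Plane), a variant of Stochastic Dual Dynamic Programming that also linearizes the cost and constraint functions. Guigues and Monteiro introduced the method and proved that it converges almost surely. Under their assumptions, with $n$ variables per stage, we show that the expected number of iterations whose policy fails to be $\varepsilon$-feasible and $\varepsilon$-optimal is $O(\varepsilon^{-\max\{n-1/2,\,n/2+1\}})$, with a squared logarithmic factor when $n=3$. The bound does not depend on the number of scenarios, and the exponent is sharp for every $n$. If the constraints admit an exact penalty and $n\ge2$, the worst case over $T$-stage problems is $\Theta((T/\varepsilon)^{n-1/2})$ for small $\varepsilon$. These lower bounds hold whichever optimal solutions of the subproblems are used. Finally, for $n\ge5$, Inexact StoDCuP with well-centered approximate solutions has the smaller exponent $(n+3)/2$, up to a logarithm.
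\end{abstract}

\maketitle

\section{Introduction}

In a multistage stochastic convex program, decisions are taken over $T$ stages as a random process is revealed, and the expected total cost is minimized. When the process is interstage independent, a standard solution method is Stochastic Dual Dynamic Programming (SDDP) \cite{PP}. It approximates the cost-to-go functions by cutting planes, in the manner of Kelley \cite{Ke}, along randomly sampled scenarios. Its almost sure convergence for nonlinear problems was proved in \cite{GLP,Gu}.

The subproblems of SDDP contain the nonlinear cost and constraint functions and may be hard to solve. For this reason Guigues and Monteiro \cite{GM} proposed StoDCuP, which replaces these functions by cutting plane models too. Each subproblem is then a linear program, and each function is evaluated once per iteration. Their main result \cite[Theorem 3.9]{GM} says that, almost surely, the constraint violations vanish, the cost-to-go models become exact at the trial points, and the lower bounds tend to the optimal value. It extends to subproblems solved with vanishing errors \cite[Theorem 4.3]{GM}. To our knowledge, no rate of convergence is known for either method.

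For SDDP, complexity bounds were first obtained by Lan \cite{La} and by Zhang and Sun \cite{ZS}; see also \cite{FL}. Let $n$ be the state dimension and $\varepsilon$ the accuracy, and keep Lipschitz constants and diameters bounded. With a deterministic choice of scenarios, $O(T(T/\varepsilon)^n)$ iterations suffice, and some convex problems need order $(T/\varepsilon)^{n/2-1}$ \cite{ZS}. For random sampling, Lecl\`ere \cite{Le} recently proved that the expected number of iterations whose policy is not $\varepsilon$-optimal is $O(T(T/\varepsilon)^{n+1})$, for a class of methods that also covers nonconvex problems. Bounds that are free of $n$, but at least exponential in $T$, are given for related methods in \cite{BG,BGLM}.

These results do not apply to StoDCuP, for two reasons:
\begin{itemize}
\item[(i)] its trial points are in general infeasible, and its cuts come from relaxed subproblems whose accuracy is not prescribed;
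\item[(ii)] the linearized functions depend on two consecutive decisions, that is, on $2n$ variables. A covering argument based on Lipschitz continuity allows $\delta^{-2n}$ cuts of depth $\delta$, and the classical approximation theory of convex bodies \cite{BI,Du} suggests $\delta^{-n}$.
\end{itemize}

We strengthen \cite{GM} in three ways. Put
\[
\alpha_n=\max\{n-\tfrac12,\ \tfrac n2+1\}.
\]
\begin{itemize}
\item With the algorithm and the assumptions of \cite{GM} unchanged, the expected number of iterations, over the whole infinite run, whose policy has an optimality gap or a constraint violation above $\varepsilon$ is $O(\bar\Delta(T/\varepsilon)^{\alpha_n})$, times a squared logarithm if $n=3$ (Theorem \ref{thm:main}). Here $\bar\Delta$ measures the initial errors and is typically of order $T$. Note that $\alpha_n<n+1$ for all $n$. Under an exact penalty condition and for $n\ge2$, the bound becomes $O((T/\varepsilon)^{n-1/2})$ for small $\varepsilon$. Both convergence theorems of \cite{GM} quoted above follow (Corollary \ref{cor:as}).
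\item The exponent $\alpha_n$ cannot be lowered for any $n$, and the second bound is sharp in both $T$ and $\varepsilon$. This holds for every rule that selects optimal solutions of the subproblems (Theorem \ref{thm:lower}).
\item A rule that selects \emph{approximate} solutions does better. Inexact StoDCuP with central solutions has exponent at most $(n+3)/2$ for $n\ge5$, up to a logarithm (Theorem \ref{thm:central}). Inexactness was introduced in \cite{GM} to make iterations cheaper, and we find that it can also make them fewer.
\end{itemize}

The passage from local errors to the gap of the policy is the telescoping argument of \cite{EMGM,Le}. The main new ingredient is a count of the linearizations. It exploits the fact that they are taken at minimizers of the subproblems, and thereby saves one of the $2n$ dimensions.

The paper is organized as follows. Section \ref{sec:count} contains the deterministic counting lemmas. Section \ref{sec:sto} recalls StoDCuP and bounds its complexity. Section \ref{sec:central} treats central solutions, and Section \ref{sec:lower} gives the worst-case instances.

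We use the following notation and classical facts (see \cite{Sch}):
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\B$ is its unit ball, $\#I$ is the cardinality of $I$, and $a_+=\max\{a,0\}$.
\item $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the dimension (and on the parameter $A$ in Lemmas \ref{lm:kink} and \ref{lm:multi}).
\item $\partial_\eta V(y)=\{\beta: V(y')\ge V(y)+\ip{\beta}{y'-y}-\eta\ \text{for all }y'\in\R^n\}$.
\item Partitions $\Pi_0,\dots,\Pi_J$ of a set are \emph{nested} if each one refines the previous one. For $0<\delta\le1$ we put $J(\delta)=\lfloor\log_4(1/\delta)\rfloor$, so that $\delta\le4^{-J(\delta)}<4\delta$.
\item A point $x$ of a convex set $S\subset\R^n$ is \emph{central} if $x+(x-x')/n\in S$ for all $x'\in S$. By a theorem of Minkowski, the centroid of a nonempty compact convex set, taken in its affine hull, is central.
\item By John's theorem, for each norm $\|\cdot\|$ on $\R^d$ there is an invertible matrix $P$ with $\|u\|\le|Pu|\le\sqrt d\,\|u\|$ for all $u$.
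\end{itemize}

\section{Counting cuts}\label{sec:count}

Nothing in this section is random. Throughout, $I$ is a finite set of iteration indices.

\subsection{Linearizations of a fixed function}

We start with two volume estimates. The second uses Minty's parametrization \cite{Mi}, much as in the approximation of convex bodies in \cite{BI,Du}.

\begin{lemma}\label{lm:vol}
If $U\subset U'$ are origin-symmetric convex bodies in $\R^d$ and $\vol U'\le2\vol U$, then $U'\subset2^{d+1}U$.
\end{lemma}

\begin{proof}
Let $u\in U'$ have norm $r>0$ for the norm with unit ball $U$. The bodies $\frac12U+(\frac ir-\frac12)u$, $i=0,\dots,\lfloor r\rfloor$, lie in $U'$ and have disjoint interiors. Hence $r2^{-d}\le2$.
\end{proof}

\begin{lemma}\label{lm:pack}
Let $(z_k)_{k\in I}$ and $(a_k)_{k\in I}$ lie in subsets of $\R^d$ of diameters at most $r>0$ and $s>0$. If $\ip{a_k-a_l}{z_k-z_l}\ge\delta>0$ for all $k\ne l$, then $\#I\lesssim(1+rs/\delta)^{d/2}$. If moreover all $a_k$ lie in one hyperplane, then $\#I\lesssim(1+rs/\delta)^{(d-1)/2}$.
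\end{lemma}

\begin{proof}
The points $\sqrt{s/r}\,z_k+\sqrt{r/s}\,a_k$ lie in a set of diameter at most $2\sqrt{rs}$. They are $2\sqrt\delta$-separated, because $|u+v|^2\ge4\ip uv$. Comparing volumes gives the first bound. For the second, project all vectors orthogonally onto the direction space of the hyperplane. This leaves the inner products in the hypothesis unchanged.
\end{proof}

Let $Z\subset\R^d$ and $\varphi:Z\to\R$. A \emph{$\delta$-sequence} for $\varphi$ consists of points $z_k\in Z$ and affine functions $\ell_k,\sigma_k$, $k\in I$, which minorize $\varphi$ on $Z$ and satisfy
\begin{equation}\label{eq:seq}
\ell_k(z_k)=\varphi(z_k),\qquad \sigma_k(z_k)\ge\varphi(z_k)-3\delta,\qquad \ell_k(z_l)\le\varphi(z_l)-\delta\quad\text{for }k<l.
\end{equation}
We write $a_k$ and $s_k$ for the slopes of $\ell_k$ and $\sigma_k$. In the application, $\ell_k$ is the new linearization and $\sigma_k$ is an average of older ones, as in Kiwiel's aggregation \cite{Ki}.

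If $a_k$ and $s_k$ are far apart, then $z_k$ is nearly a kink of $\varphi$. The next lemma is a discrete counterpart of the fact that the kinks of a convex function form a set of codimension at least one \cite{AK}.

\begin{lemma}\label{lm:kink}
Consider a $\delta$-sequence, a norm $\|\cdot\|$, and numbers $A\ge1$ and $\tau\ge\delta$ such that
\[
\|a_k-s_k\|\le A,\qquad\|s_k-s_l\|\le A,\qquad\ip{u}{z_k-z_l}\le A\tau\|u\|\qquad(k,l\in I,\ u\in\R^d).
\]
Then $\#I\lesssim(\tau/\delta)^{d/2}$. If also $\|a_k-s_k\|\ge1/A$ for all $k$, then $\#I\lesssim(\tau/\delta)^{(d-1)/2}$.
\end{lemma}

\begin{proof}
Multiply the slopes by John's matrix $P$ and the points by $P^{-\top}$. Then the points lie in a set of Euclidean diameter at most $A\tau$, and the segments $[a_k,s_k]$ lie in a set of diameter at most $3A\sqrt d$.

Choose any $\lambda_k\in[0,\frac1{14}]$, and let $\tilde\ell_k=(1-\lambda_k)\ell_k+\lambda_k\sigma_k$ have slope $\tilde a_k$. By \eqref{eq:seq}, $\tilde\ell_k(z_k)\ge\varphi(z_k)-\frac3{14}\delta$. For $k<l$ we also have $\tilde\ell_k(z_l)\le\varphi(z_l)-\frac{13}{14}\delta$ and $\tilde\ell_l(z_k)\le\varphi(z_k)$. Therefore
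\[
\ip{\tilde a_k-\tilde a_l}{z_k-z_l}=\tilde\ell_k(z_k)-\tilde\ell_k(z_l)+\tilde\ell_l(z_l)-\tilde\ell_l(z_k)\ge\delta/2 .
\]
The first claim follows from Lemma \ref{lm:pack}.

Under the additional hypothesis, some coordinate of $(a_k-s_k)/14$ has absolute value at least $\gamma=1/(14A\sqrt d)$. So we can choose $\lambda_k$ such that this coordinate of $\tilde a_k$ belongs to $\gamma\mathbb Z$. The $\tilde a_k$ then lie on $\lesssim1$ hyperplanes, and the second part of Lemma \ref{lm:pack} applies to each.
\end{proof}

In general $a_k-s_k$ can have any size. We therefore attach to each index the scale at which it first looks like a kink. Sorting points by scale in this way is in the spirit of quantitative stratification \cite{CN}.

\begin{lemma}\label{lm:multi}
Let $0<\delta\le1$, $J=J(\delta)$ and $A\ge1$. Consider a $\delta$-sequence with $|a_k|,|s_k|,|z_k-z_l|\le1$. Assume that $\Pi_0,\dots,\Pi_J$ are nested partitions of $I$ such that
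\begin{equation}\label{eq:flat}
\varphi(z_l)-\sigma_k(z_l)\le A4^{-i}\quad\text{whenever $k\le l$ belong to one class of $\Pi_i$.}
\end{equation}
Then
\[
\#I\lesssim\delta^{-(d-1)/2}\sum_{i=0}^J(i+1)\,2^{-i(d-1)}\,\#\Pi_i .
\]
\end{lemma}

\begin{proof}
Let $I_r(k)$ be the set of indices $l\ge k$ in the class of $\Pi_r$ that contains $k$. Define the norms
\[
\|u\|_{k,i}=\max\Big\{|u|,\ \max_{0\le r\le i}\ \max_{l,l'\in I_r(k)}4^r\ip{u}{z_l-z_{l'}}\Big\}.
\]
We have $\|u\|_{k,0}=|u|$. Since the partitions are nested, $\|u\|_{k,i}\le\|u\|_{k,i+1}\le4\|u\|_{k,i}$, and $\|u\|_{k,i}$ is nonincreasing in $k$ within a class of $\Pi_i$.

The \emph{level} of $k$ is the least $i\le J$ with $\|a_k-s_k\|_{k,i}\ge1$, or $J$ if there is none. If $k$ has level $i$, then
\begin{equation}\label{eq:level}
\|a_k-s_k\|_{k,i}\le4,\qquad\text{and}\qquad\|a_k-s_k\|_{k,i}\ge1\ \text{ if }i<J .
\end{equation}

Fix $i$. The unit ball $U_k$ of $\|\cdot\|_{k,i}$ lies between $4^{-i}\B$ and $\B$. Group the indices of level $i$ by their class in $\Pi_i$ and by $\lfloor\log_2\vol U_k\rfloor$. This gives $\lesssim(i+1)\#\Pi_i$ groups. It remains to show that each group has $\lesssim(4^{-i}/\delta)^{(d-1)/2}$ elements.

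Let $k'$ and $k''$ be the first and last indices of a group, and put $\|\cdot\|=\|\cdot\|_{k'',i}$. By Lemma \ref{lm:vol},
\begin{equation}\label{eq:equiv}
\|u\|\le\|u\|_{k,i}\le2^{d+1}\|u\|\quad\text{for every $k$ in the group.}
\end{equation}
Let $k,l$ be in the group. Both belong to $I_i(k')$, so
\[
\ip u{z_k-z_l}\le4^{-i}\|u\|_{k',i}\le2^{d+1}4^{-i}\|u\| .
\]
For $r\le i$ and $q\in I_r(k'')$, condition \eqref{eq:flat} places both $\sigma_k(z_q)$ and $\sigma_l(z_q)$ in $[\varphi(z_q)-A4^{-r},\varphi(z_q)]$. Hence $\ip{s_k-s_l}{z_q-z_{q'}}\le2A4^{-r}$ for $q,q'\in I_r(k'')$, which gives $\|s_k-s_l\|\le2A$.

Together with \eqref{eq:level} and \eqref{eq:equiv}, these estimates allow us to apply Lemma \ref{lm:kink} to the group, with $\tau=4^{-i}$ and a constant depending only on $A$ and $d$. For $i<J$ we use its second bound. For $i=J$ its first bound is $\lesssim1$.
\end{proof}

\subsection{Cuts of an increasing sequence of value functions}

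The partitions in Lemma \ref{lm:multi} will come from the optimal values of the subproblems. These are functions of $n$ variables only, but they increase during the run.

\begin{lemma}\label{lm:tree}
Let $0<\delta\le1$, $J=J(\delta)$ and $R\ge0$. For $k\in I$, let $y_k\in\R^n$ and let $c_k$ be affine with slope $\beta_k$, where $|\beta_k|,|y_k-y_l|\le1$. Put $\Gamma_{kl}=c_l(y_l)-c_k(y_l)$, and assume that
\[
\Gamma_{kl}\ge-R\ \text{ for all }k,l,\qquad\Gamma_{kl}\ge-\delta\ \text{ for }k<l .
\]
Then there are nested partitions $\Pi_0,\dots,\Pi_J$ of $I$ with $\#\Pi_i\lesssim2^{in}(1+4^iR)$, such that $|\Gamma_{kl}|\le256\cdot4^{-i}$ whenever $k,l$ belong to one class of $\Pi_i$.
\end{lemma}

\begin{proof}
Let $\rho(k,l)=\max\{|y_k-y_l|,|\beta_k-\beta_l|,|\Gamma_{kl}|^{1/2},|\Gamma_{lk}|^{1/2}\}$. This Heisenberg-type distance satisfies the triangle inequality, because
\[
\Gamma_{kl'}=\Gamma_{kl}+\Gamma_{ll'}+\ip{\beta_l-\beta_k}{y_{l'}-y_l}.
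\]

Fix $i\le J$ and $r=2^{-i}$, so that $\delta\le r^2$. Split $I$ into $\lesssim r^{-n}$ groups, in each of which the points $y_k+\beta_k$ are within distance $r$ of a common point $u$. For $k$ in such a group, completing the square defines a number $\omega_k$ with
\[
c_k(y)+\tfrac12|y-u|^2=\omega_k+\tfrac12|y+\beta_k-u|^2\quad\text{for all }y .
\]
Subtracting the identities for $k$ and $l$ at $y=y_l$ gives
\begin{equation}\label{eq:moreau}
\Gamma_{kl}+\tfrac12|y_l+\beta_k-u|^2=\omega_l-\omega_k+\tfrac12|y_l+\beta_l-u|^2\le\omega_l-\omega_k+\tfrac12r^2 .
\end{equation}
Thus $\omega_k-\omega_l\le R+r^2/2$ for all $k,l$ in the group. So the group splits into at most $R/r^2+2$ subgroups on which $|\omega_k-\omega_l|\le r^2$.

For $k<l$ in a subgroup, \eqref{eq:moreau} yields $-r^2\le\Gamma_{kl}\le\frac32r^2$ and $|y_l+\beta_k-u|\le\sqrt5\,r$. Hence $|y_l-y_k|$ and $|\beta_l-\beta_k|$ are at most $(1+\sqrt5)r$. Since $\Gamma_{kl}+\Gamma_{lk}=\ip{\beta_l-\beta_k}{y_l-y_k}$, we get $|\Gamma_{lk}|\le12r^2$. The subgroups therefore form a partition $\Pi_i'$ with $\lesssim2^{in}(1+4^iR)$ classes, each of $\rho$-diameter at most $4\cdot2^{-i}$.

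To obtain nested partitions, set $\Pi_J=\Pi_J'$. For $i=J-1,\dots,0$, form $\Pi_i$ by merging those classes of $\Pi_{i+1}$ whose least elements lie in one class of $\Pi_i'$. Then $\#\Pi_i\le\#\Pi_i'$. By induction, each index is within $\rho$-distance $8\cdot2^{-i}$ of the least element of its class in $\Pi_i$. So these classes have diameter at most $16\cdot2^{-i}$.
\end{proof}

\section{The complexity of StoDCuP}\label{sec:sto}

\subsection{Problem formulation and assumptions}

We consider the problem of \cite[Section 3]{GM}.

\medskip
\noindent{\bf (H0)} The random data are interstage independent. Stage $t$ has outcomes $j=1,\dots,M_t$, with probabilities $p_{tj}>0$, and $M_1=1$.
\medskip

Let $x\in\R^n$ denote the current decision and $y\in\R^n$ the previous one. For outcome $j$ of stage $t$, the cost is $f_{tj}(x,y)$ and the feasible set is
\[
X_{tj}(y)=\{x\in\X_t:\ A_{tj}x+B_{tj}y=b_{tj},\ g_{tj}(x,y)\le0\},\qquad g_{tj}=\max_{1\le i\le p}g_{tij}.
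\]
The dynamic programming equations are $\Q_{T+1}\equiv0$ and
\[
\fQ_{tj}(y)=\inf_{x\in X_{tj}(y)}f_{tj}(x,y)+\Q_{t+1}(x),\qquad\Q_t=\sum_jp_{tj}\fQ_{tj}.
\]
The optimal value is $\Q_1(x_0)$, where $x_0$ is given. We put $\X_0=\{x_0\}$ and substitute $y=x_0$ in the first-stage data, so that they do not depend on $y$.

\medskip
\noindent{\bf (H1)} Each $\X_t$ is a nonempty polytope. The functions $f_{tj}$ and $g_{tij}$ are proper, lower semicontinuous, convex, and finite on a neighborhood of $\X_t\times\X_{t-1}$. The set $X_{tj}(y)$ is nonempty for all $y$ in a neighborhood of $\X_{t-1}$.
\medskip

This is Assumption (H1)-Sto of \cite{GM}. By backward induction, it makes $\fQ_{tj}$ convex and finite, hence continuous, on a neighborhood of $\X_{t-1}$. It contains no constraint qualification. The following condition will be used only where stated.

\medskip
\noindent{\bf (EP)} $\fQ_{tj}(y)\le f_{tj}(x,y)+\Q_{t+1}(x)+g_{tj}(x,y)_+$ for all $t,j$ and all $(x,y)\in\X_t\times\X_{t-1}$ with $A_{tj}x+B_{tj}y=b_{tj}$.

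\begin{rem}
The exact penalty condition (EP) is trivial without nonlinear constraints. Suppose instead that there is $\gamma>0$ such that each set $X_{tj}(y)$, $y\in\X_{t-1}$, contains a point $\hat x$ with $g_{tj}(\hat x,y)\le-\gamma$. If $x$ has violation $w$, then $(\gamma x+w\hat x)/(\gamma+w)$ is feasible. So (EP) holds once the constraints and their initial models are multiplied by a large constant, which does not change the decisions computed by StoDCuP.
\end{rem}

\subsection{Forward StoDCuP}

After $k$ iterations the method holds polyhedral models $f^k_{tj}$, $g^k_{tij}$ and $\Q^k_t$. Let $X^k_{tj}(y)$ be the feasible set with $g^k_{tij}$ in place of $g_{tij}$. The subproblems of iteration $k$ are the linear programs
\begin{equation}\label{eq:lp}
\uQ^{k-1}_{tj}(y)=\min\big\{f^{k-1}_{tj}(x,y)+\Q^{k-1}_{t+1}(x):\ x\in X^{k-1}_{tj}(y)\big\}.
\end{equation}
A feasible dual solution of \eqref{eq:lp} defines two affine functions. The first, $c(y)$, is the dual objective value as a function of $y$. The second, $\sigma(x,y)\le f^{k-1}_{tj}(x,y)$, is the average of the pieces of $f^{k-1}_{tj}$ weighted by their multipliers. By dual feasibility the Lagrangian equals $c(y)$ for every $x$, so
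\begin{equation}\label{eq:dual}
c(y)\le\sigma(x,y)+\Q^{k-1}_{t+1}(x)\qquad\text{for all }y\in\R^n,\ x\in X^{k-1}_{tj}(y).
\end{equation}
We say that $(x,c,\sigma)$ solves \eqref{eq:lp} at $y$ \emph{with gap $\eta$} if $x\in X^{k-1}_{tj}(y)$ and
\begin{equation}\label{eq:gap}
f^{k-1}_{tj}(x,y)+\Q^{k-1}_{t+1}(x)\le c(y)+\eta .
\end{equation}
In that case the slope of $c$ belongs to $\partial_\eta\uQ^{k-1}_{tj}(y)$.

Fix a bounded deterministic sequence $\eta_k\ge0$. The method below is StoDCuP when $\eta_k\equiv0$. In general it is the Inexact StoDCuP of \cite{GM}, with $\eta_k$ bounding the sum of the primal and dual errors.

\noindent\rule{\linewidth}{1pt}
{\bf Forward StoDCuP with gaps $\eta_k$.}\\
\rule{\linewidth}{1pt}
{\bf Step 0. Initialization.} Choose affine minorants $f^0_{tj}$, $g^0_{tij}$, $\Q^0_t$ of $f_{tj}$, $g_{tij}$, $\Q_t$ (the last for $2\le t\le T$). All models of $\Q_{T+1}$ are zero. Set $k=1$.

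\noindent{\bf Step 1. Forward pass.} Draw a scenario $(j^k_1,\dots,j^k_T)$ and set $y^k_1=x_0$. For $t=1,\dots,T$:
\begin{itemize}
\item[a)] for every $j$, find a solution $(x^k_{tj},c^k_{tj},\sigma^k_{tj})$ of \eqref{eq:lp} at $y^k_t$ with gap $\eta_k$;
\item[b)] for every $j$ and $i$, obtain $f^k_{tj}$ and $g^k_{tij}$ by adding to the models a linearization of $f_{tj}$ and of $g_{tij}$ at $(x^k_{tj},y^k_t)$;
\item[c)] if $t\ge2$, set $\mathcal C^k_t=\sum_jp_{tj}c^k_{tj}$ and $\Q^k_t=\max\{\Q^{k-1}_t,\mathcal C^k_t\}$;
\item[d)] set $y^k_{t+1}=x^k_{tj}$ for $j=j^k_t$.
\end{itemize}
{\bf Step 2.} Increase $k$ by one and return to Step 1.\\
\rule{\linewidth}{1pt}

The \emph{policy of iteration $k$} is obtained by carrying out a) at every node of the scenario tree, with the models of index $k-1$. At a node $m$ with parent $\nu$ this gives a decision $x^k_m$ and a function $c^k_m$. The parent of the first-stage node carries the decision $x_0$. We write $z^k_m=(x^k_m,x^k_\nu)$. We let $P_m$ be the probability of reaching $m$, and $f_m,g_m,\fQ_m,p_m$ be the objects attached to its stage and outcome. The notation $u\succeq m$ means that $u$ is $m$ or a descendant of $m$.

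\medskip
\noindent{\bf (H2)} The scenarios are drawn independently from the law of the data. The policy of iteration $k$, including the dual solutions, is a function of the first $k-1$ scenarios, and the forward pass follows it.
\medskip

The second sentence only says that the solver does not anticipate the sample, which is also used in \cite{GM}. We write $\E_k$ for the expectation given the first $k-1$ scenarios. The following facts are essentially in \cite{GM}.

\begin{lemma}\label{lm:basic}
The models and the functions $\uQ^k_{tj}$ are nondecreasing in $k$. We have $\Q^k_t\le\Q_t$ on $\X_{t-1}$ and $\uQ^k_{tj}\le\fQ_{tj}$ on $\R^n$. The sets $\partial_{\eta_k}\uQ^{k-1}_{tj}(y)$, $y\in\X_{t-1}$, are bounded by a deterministic constant.
\end{lemma}

\begin{proof}
Monotonicity is clear. If $\Q^{k-1}_{t+1}\le\Q_{t+1}$ on $\X_t$, then $c^k_{tj}\le\uQ^{k-1}_{tj}\le\fQ_{tj}$, so the inequalities follow by induction on $k$. A nonzero $\beta\in\partial_{\eta_k}\uQ^{k-1}_{tj}(y)$ satisfies, for every $\varrho>0$,
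\begin{equation}\label{eq:slope}
\varrho|\beta|\le\uQ^{k-1}_{tj}(y+\varrho\beta/|\beta|)-\uQ^{k-1}_{tj}(y)+\eta_k .
\end{equation}
For a small fixed $\varrho$, the right side is at most $\max_{\X_{t-1}+\varrho\B}\fQ_{tj}-\min_{\X_{t-1}}\uQ^0_{tj}+\sup_k\eta_k<\infty$.
\end{proof}

We can therefore fix positive deterministic constants as follows:
\begin{itemize}
\item $D$ bounds the diameters of the sets $\X_t\times\X_{t-1}$;
\item $L$ bounds the slopes of the initial models, the subgradients of $f_{tj}$ and $g_{tij}$ on $\X_t\times\X_{t-1}$, and the sets in Lemma \ref{lm:basic};
\item $\Delta\ge LD$ bounds $f_{tj}-f^0_{tj}$ on $\X_t\times\X_{t-1}$, and $\Q_t-\Q^0_t$ and $\fQ_{tj}-\uQ^0_{tj}$ on $\X_{t-1}$.
\end{itemize}
As in \cite{La,Le}, $L$ is a parameter of the bounds, and in a given application it may grow with $T$.

Let $\LB_k=c^k_{11}(x_0)\le\Q_1(x_0)$ be the lower bound of iteration $k$. We measure the policy by its \emph{residual}
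\[
\mathcal R_k=\Big(\sum_mP_mf_m(z^k_m)-\LB_k\Big)_++\sum_mP_m\,g_m(z^k_m)_+ ,
\]
where the sums run over the nodes of stages $1,\dots,T$. The policy always satisfies the equality constraints and $x\in\X_t$. If $\mathcal R_k\le\varepsilon$, its expected total violation of the other constraints is at most $\varepsilon$, and its expected cost is at most $\LB_k+\varepsilon\le\Q_1(x_0)+\varepsilon$.

\subsection{Complexity analysis}

For a node $m$ of stage $t$ with parent $\nu$, define the nonnegative quantities
\begin{align*}
e^k_m&=f_m(z^k_m)-f^{k-1}_m(z^k_m),& w^k_m&=g_m(z^k_m)_+,\\
r^k_m&=\Big(\sum_{u\text{ child of }m}p_uc^k_u(x^k_m)-\Q^{k-1}_{t+1}(x^k_m)\Big)_+,& h^k_m&=\fQ_m(x^k_\nu)-c^k_m(x^k_\nu).
\end{align*}
We call $e$, $w$ and $r$ the cost, constraint and Bellman \emph{errors}, and we put
\[
\mathcal E_k=T\eta_k+\sum_mP_m(e^k_m+w^k_m+r^k_m).
\]
The next lemma adapts the gap identity of \cite{EMGM,Le}.

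\begin{lemma}\label{lm:tele}
For each node $m$ with parent $\nu$,
\begin{equation}\label{eq:tele}
\sum_{u\succeq m}P_uf_u(z^k_u)\le P_mc^k_m(x^k_\nu)+\sum_{u\succeq m}P_u(e^k_u+r^k_u+\eta_k).
\end{equation}
In particular $\mathcal R_k\le\mathcal E_k$. If (EP) holds, then $\Q_1(x_0)-\LB_k\le\mathcal R_k$, and $\sum_{m\text{ of stage }t}P_mh^k_m\le\mathcal E_k$ for each $t$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap} and the definitions of the errors,
\[
f_m(z^k_m)+\sum_{u\text{ child of }m}p_uc^k_u(x^k_m)\le c^k_m(x^k_\nu)+e^k_m+r^k_m+\eta_k .
\]
Multiplying by the node probabilities and summing over a subtree gives \eqref{eq:tele}. In the same way, (EP) gives $P_m\fQ_m(x^k_\nu)\le\sum_{u\succeq m}P_u(f_u(z^k_u)+w^k_u)$. At the first-stage node this yields $\Q_1(x_0)-\LB_k\le\mathcal R_k$. Combining it with \eqref{eq:tele} and summing over the nodes of stage $t$ yields the last claim.
\end{proof}

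Let $\nu$ be the node of stage $t-1$ sampled at iteration $k$. We write $e^k_{tj},w^k_{tj},h^k_{tj}$ for the values at its child with outcome $j$. We also put $h^k_t=\sum_jp_{tj}h^k_{tj}$, $r^k_t=r^k_\nu$ for $t\ge2$, and $r^k_1=0$. By (H2),
\begin{equation}\label{eq:cond}
\mathcal E_k=T\eta_k+\E_k\sum_{t=1}^T\Big(r^k_t+\sum_jp_{tj}(e^k_{tj}+w^k_{tj})\Big),\qquad\E_kh^k_t=\sum_{m\text{ of stage }t}P_mh^k_m .
\end{equation}

We may rescale all variables by one factor and all function values by another. In Lemmas \ref{lm:path} and \ref{lm:central}, and in the proofs of the upper bounds, we therefore assume that
\begin{equation}\label{eq:norm}
L=D=\tfrac12,\qquad\text{and hence}\qquad\Delta\ge\tfrac14 .
\end{equation}

\begin{lemma}\label{lm:path}
Let $0<\delta\le1$ and $R\ge0$. For every realization of the method and all $t,j$:
\begin{itemize}
\item[(a)] $\#\{k:\delta\le w^k_{tj}<2\delta\}\lesssim\delta^{-(n-1/2)}$;
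\item[(b)] $\#\{k:r^k_t\ge\delta,\ h^k_t\le R\}\lesssim(1+R/\delta)\,\delta^{-n/2}$;
\item[(c)] the number of $k$ with $\delta\le e^k_{tj}<2\delta$, $\eta_k\le\delta$ and $h^k_{tj}\le R$ is
\[
\lesssim\min\Big\{\delta^{-n},\ \delta^{-(n-1/2)}\sum_{i=0}^{J(\delta)}(i+1)\big(2^{-i(n-1)}+R\,2^{-i(n-3)}\big)\Big\};
\]
\item[(d)] the errors $e^k_{tj},w^k_{tj},r^k_t$, $k\ge1$, that are at least $1$ have sum at most $4\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop $t,j$ where possible and write $z_k=(x_k,y_k)=(x^k_{tj},y^k_t)$. In (a)--(c), let $I$ be any finite subset of the set to be counted. We use Section \ref{sec:count} with $d=2n$ and $Z=\X_t\times\X_{t-1}$.

(a) Let $\varphi=g_+$ and $\sigma_k=0$, and let $\ell_k$ be the linearization of a most violated component of $g$ at $z_k$. For $k<l$ in $I$ we have $\ell_k(z_l)\le0\le\varphi(z_l)-\delta$, so this is a $\delta$-sequence. Condition \eqref{eq:flat} holds with $A=2$ for the partitions that have a single class. Now apply Lemma \ref{lm:multi}.

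(b) Take $c_k=\mathcal C^k_t$ in Lemma \ref{lm:tree}. Since $\mathcal C^k_t\le\Q_t$, we have $\Gamma_{kl}\ge-h^l_t\ge-R$. For $k<l$ we have $\mathcal C^k_t\le\Q^{l-1}_t$, so $\Gamma_{kl}\ge\delta$. Apply the lemma with $\delta/1024$ in place of $\delta$. In a class of the finest partition $|\Gamma_{kl}|<\delta$, so these classes are singletons.

(c) Let $\ell_k$ be the linearization of $f$ at $z_k$, and let $c_k,\sigma_k$ come from the dual solution. For $k\le l$ in $I$, we have $x_l\in X^{k-1}(y_l)$ and $\Q^{k-1}_{t+1}\le\Q^{l-1}_{t+1}$. Using \eqref{eq:dual} at iteration $k$ and then \eqref{eq:gap} at iteration $l$, we get
\[
c_k(y_l)\le\sigma_k(z_l)+\Q^{l-1}_{t+1}(x_l)\le\sigma_k(z_l)+c_l(y_l)+\delta-f^{l-1}(z_l).
\]
Since $\sigma_k\le f^{l-1}$ and $e^l<2\delta$, it follows that
\begin{equation}\label{eq:key}
\Gamma_{kl}\ge-\delta\qquad\text{and}\qquad f(z_l)-\sigma_k(z_l)\le\Gamma_{kl}+3\delta\qquad(k\le l).
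\end{equation}
The case $k=l$ is the second condition in \eqref{eq:seq}. The third holds because $\ell_k(z_l)\le f^{l-1}(z_l)\le f(z_l)-\delta$ for $k<l$. So we have a $\delta$-sequence for $f$, and the first part of Lemma \ref{lm:kink}, with the Euclidean norm and $\tau=1$, gives $\#I\lesssim\delta^{-n}$.

Next, $\Gamma_{kl}\ge-h^l_{tj}\ge-R$ for all $k,l\in I$, so Lemma \ref{lm:tree} applies. By \eqref{eq:key}, its partitions satisfy \eqref{eq:flat} with $A=259$. Lemma \ref{lm:multi} then gives the second bound.

(d) Since $X_{tj}(y_k)\ne\emptyset$, we have $w^k\le LD<1$. Also $e^1\le\Delta$, and $e^k\le f(z_k)-\ell_1(z_k)\le2LD<1$ for $k\ge2$.

Let $k_1<k_2<\cdots$ be the indices with $r^k_t\ge1$. Then $r^{k_1}_t\le\Delta$. For $i\ge2$, the affine function $\mathcal C^{k_i}_t-\mathcal C^{k_{i-1}}_t$ is at least $r^{k_i}_t$ at $y_{k_i}$. Hence it is at least $r^{k_i}_t-2LD\ge r^{k_i}_t/2$ at $y_{k_1}$. Summing gives $\sum_{i\ge2}r^{k_i}_t\le2(\Q_t-\mathcal C^{k_1}_t)(y_{k_1})\le2\Delta$, because $\mathcal C^{k_1}_t(y_{k_1})\ge\Q^0_t(y_{k_1})$.
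\end{proof}

We can now prove the main result. Recall that $\mathcal R_k\le\mathcal E_k$.

\begin{thm}[Complexity of StoDCuP]\label{thm:main}
Assume (H0), (H1) and (H2). Let $0<\varepsilon\le TLD$, $\kappa=TLD/\varepsilon$, $\bar\Delta=\Delta/(LD)$, and
\[
\mathcal N(\varepsilon)=\#\{k\ge1:\ \mathcal E_k>\varepsilon+6T\eta_k\}.
\]
\begin{itemize}
\item[(i)] We have $\E\,\mathcal N(\varepsilon)\lesssim\bar\Delta\,\kappa^{\alpha_n}$ if $n\ne3$, and $\E\,\mathcal N(\varepsilon)\lesssim\bar\Delta\,\kappa^{5/2}\log^2(2\kappa)$ if $n=3$.
\item[(ii)] If (EP) holds and $n\ge2$, then
\[
\E\,\mathcal N(\varepsilon)\lesssim\kappa^{n-1/2}+T\kappa^{n-3/4}+\bar\Delta\,\kappa .
\]
In particular $\E\,\mathcal N(\varepsilon)\lesssim\kappa^{n-1/2}$ when $\kappa\ge\max\{T^4,\bar\Delta^2\}$.
\end{itemize}
The implied constants depend only on $n$.
\end{thm}

\begin{proof}
The statement is invariant under rescaling, so assume \eqref{eq:norm}. Put $\theta=\varepsilon/(12T)=1/(48\kappa)$ and $\mathcal D=\{\theta,2\theta,4\theta,\dots\}\cap(0,1)$. For $\delta\in\mathcal D$, let
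\[
R(\delta)=\Delta+1\ \text{ in case (i)},\qquad R(\delta)=8T\delta\ \text{ in case (ii)}.
\]
Let $N(\delta)$ be the sum of the bounds in Lemma \ref{lm:path}(a)--(c) for $R=R(\delta)$.

Call an error $e^k_{tj}$, $w^k_{tj}$ or $r^k_t$ \emph{recorded} in either of two cases: it is at least $1$; or it lies in $[\delta,2\delta)$ for some $\delta\in\mathcal D$, and $k$ is counted in the corresponding part of Lemma \ref{lm:path} with $R=R(\delta)$. Let $S_k$ be the sum under $\E_k$ in the first formula of \eqref{eq:cond}, restricted to recorded errors. In every realization,
\begin{equation}\label{eq:recorded}
\sum_{k\ge1}S_k\lesssim T\Big(\Delta+\sum_{\delta\in\mathcal D}\delta N(\delta)\Big).
\end{equation}

We now bound the errors that are not recorded. Such a constraint error is less than $\theta$. In case (i), note that $r^k_t>0$ implies $h^k_t\le\Delta$, and that $h^k_{tj}\le\Delta+\eta_k$. So unrecorded errors satisfy $r^k_t\le\theta$ and $e^k_{tj}\le\theta+2\eta_k$. In case (ii), $h>8T\delta$ means $2\delta<h/(4T)$. So unrecorded errors satisfy
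\[
r^k_t\le\theta+\frac{h^k_t}{4T},\qquad e^k_{tj}\le\theta+2\eta_k+\frac{h^k_{tj}}{4T}.
\]
Moreover $\E_kh^k_t\le\mathcal E_k$ in this case, by Lemma \ref{lm:tele}. In both cases, \eqref{eq:cond} gives
\[
\mathcal E_k\le3T\theta+3T\eta_k+\E_kS_k+\tfrac12\mathcal E_k,\qquad\text{that is,}\qquad\mathcal E_k\le\tfrac\varepsilon2+6T\eta_k+2\E_kS_k .
\]
Each iteration counted by $\mathcal N(\varepsilon)$ thus has $\E_kS_k>\varepsilon/4$. By \eqref{eq:recorded},
\begin{equation}\label{eq:final}
\E\,\mathcal N(\varepsilon)\le\frac4\varepsilon\,\E\sum_{k\ge1}S_k\lesssim\frac1\theta\Big(\Delta+\sum_{\delta\in\mathcal D}\delta N(\delta)\Big).
\end{equation}

It remains to estimate $N(\delta)$. Consider case (i). For $n\ge4$ the sum in Lemma \ref{lm:path}(c) is $\lesssim\Delta$, and for $n=3$ it is $\lesssim\Delta\log^2(2/\delta)$. For $n\le2$ we use $\delta^{-n}\le\delta^{-\alpha_n}$ instead. Hence $N(\delta)\lesssim\Delta\delta^{-\alpha_n}$, with an extra factor $\log^2(2/\delta)$ if $n=3$.

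In case (ii), since $n\ge2$, that sum is
\[
\lesssim1+T\delta\sum_{i\le J(\delta)}(i+1)2^i\lesssim1+T\delta^{1/2}\log(2/\delta)\lesssim1+T\delta^{1/4}.
\]
The bound in Lemma \ref{lm:path}(b) is $\lesssim T\delta^{-n/2}$. Hence $N(\delta)\lesssim\delta^{-(n-1/2)}+T\delta^{-(n-3/4)}$.

All exponents in these bounds on $N(\delta)$ exceed $1$. So the sum in \eqref{eq:final} is bounded by geometric series dominated by their terms $\delta=\theta$, which proves (i) and (ii).
\end{proof}

The theorem contains the convergence results \cite[Theorems 3.9 and 4.3]{GM}.

\begin{cor}\label{cor:as}
Assume (H0), (H1), (H2) and $\eta_k\to0$. Then, almost surely, $g_m(z^k_m)_+\to0$ and $\Q_{t+1}(x^k_m)-\Q^k_{t+1}(x^k_m)\to0$ at every node $m$ of every stage $t$. Moreover $\LB_k\to\Q_1(x_0)$, and every accumulation point of the policies is optimal.
\end{cor}

\begin{proof}
Almost surely $\mathcal N(\varepsilon)<\infty$ for all $\varepsilon>0$. So $\mathcal E_k\to0$, and all errors at all nodes tend to zero. Consider a subsequence along which the policies converge. Its limit $\bar x$ is feasible. Summing \eqref{eq:tele} over the children of $m$ gives
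\[
\Q_{t+1}(x^k_m)\ge\Q^k_{t+1}(x^k_m)\ge\Q^{k-1}_{t+1}(x^k_m)\ge\sum_{u\succeq m,\,u\ne m}\frac{P_u}{P_m}f_u(z^k_u)-o(1).
\]
The left side tends to $\Q_{t+1}(\bar x_m)$. By feasibility of $\bar x$, the limit of the right side is at least $\Q_{t+1}(\bar x_m)$. Likewise, $\mathcal R_k\to0$ gives $\Q_1(x_0)\le\mathrm{cost}(\bar x)\le\liminf\LB_k$, while $\LB_k\le\Q_1(x_0)$. The claims follow by compactness.
\end{proof}

\begin{rem}
If $\eta_k\equiv0$, then $\LB_k$ is nondecreasing. Under (EP), Lemma \ref{lm:tele} and Markov's inequality then give $\mathbb P(\Q_1(x_0)-\LB_k>\varepsilon)\le\E\,\mathcal N(\varepsilon)/k$ for each $k$.
\end{rem}

\section{Central solutions in Inexact StoDCuP}\label{sec:central}

Inexact StoDCuP accepts any approximate solution of a subproblem. We now make a particular choice. Fix $\eta>0$. In step a), take an optimal dual solution, and take as primal solution a central point of the polytope
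\begin{equation}\label{eq:levelset}
\big\{x\in X^{k-1}_{tj}(y):\ f^{k-1}_{tj}(x,y)+\Q^{k-1}_{t+1}(x)\le\uQ^{k-1}_{tj}(y)+\eta\big\}.
\end{equation}
We call the resulting method \emph{Central StoDCuP}. It is the method of Section \ref{sec:sto} with $\eta_k\equiv\eta$.

A point of a polytope is central if and only if each slack is at least $1/(n+1)$ times its maximum over the polytope. Such a point can therefore be found by linear programming \cite{BF}. An iteration solves more linear programs than before, but it still evaluates each nonlinear function once. Cutting at central points is an old idea \cite{EM}, and Chebyshev centers have been tested in SDDP \cite{BFFO}. The difficulty here is that $x$ is centered only for the current $y$, which changes at every iteration.

\begin{lemma}\label{lm:central}
Assume \eqref{eq:norm} and $\eta\le1$. For every realization of Central StoDCuP and all $t,j$,
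\[
\#\{k:\max(e^k_{tj},w^k_{tj})\ge2\eta\}\lesssim\Delta\,\eta^{-n/2-1}\log(2/\eta).
\]
\end{lemma}

\begin{proof}
Let $I$ be a finite set of such indices. Write $V_k=\uQ^{k-1}_{tj}$, $(x_k,y_k)=(x^k_{tj},y^k_t)$ and $v_k=V_k(y_k)$. Put $\pi_k=(y_k,v_k+\eta)$ and $\zeta_k=(x_k,\pi_k)$. The polyhedra
\[
E_k=\{(x,y,v):\ x\in X^{k-1}_{tj}(y),\ f^{k-1}_{tj}(x,y)+\Q^{k-1}_{t+1}(x)\le v\}
\]
decrease with $k$, and $E_k$ projects onto the epigraph of $V_k$. The point $x_k$ is central in the fiber of $E_k$ over $\pi_k$.

\emph{Step 1: the cuts are deep.} If $w^k_{tj}\ge2\eta$, let $\psi$ be the new linearization of a most violated constraint. Otherwise let $\psi=\ell_k(x,y)+\Q^{k-1}_{t+1}(x)-v$, where $\ell_k$ is the new linearization of the cost. In both cases $\psi$ is $2$-Lipschitz, $\psi(\zeta_k)\ge\eta$, and $\psi\le0$ on $E_l$ for $l>k$. Hence
\begin{equation}\label{eq:deep}
\dist(\zeta_k,E_l)\ge\eta/2\qquad(k<l\text{ in }I).
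\end{equation}

\emph{Step 2: a partition.} Let $\beta_k$ be a central point of $\partial_\eta V_k(y_k)$. This slope is used only in the analysis. Apply Lemma \ref{lm:tree}, with $\delta=\eta$ and $R=\Delta+\eta$, to the functions $v_k+\ip{\beta_k}{\cdot-y_k}$. Its hypotheses hold because $\Gamma_{kl}\ge v_l-V_k(y_l)-\eta$. The finest partition has $\lesssim\Delta\eta^{-n/2-1}$ classes, and $|\Gamma_{kl}|\le1024\eta$ in each. We fix one class $I'$ and show that $\#I'\lesssim\log(2/\eta)$.

\emph{Step 3: reflection in the epigraph.} Let $k\le l$ be in $I'$, and let $H=1025(n+1)+1$. We claim that
\begin{equation}\label{eq:reflect}
\pi_k+(\pi_k-\pi_l)/H\in\operatorname{epi}V_k .
\end{equation}
First let $\mu\le V_k$ be affine with $\mu(y_k)\ge v_k-\eta$. Its slope $\beta$ lies in $\partial_\eta V_k(y_k)$, and by centrality so does $\beta_k+(\beta_k-\beta)/n$. Since $V_k(y_l)\le v_l$, this gives $\ip{\beta_k-\beta}{y_l-y_k}\le n(\Gamma_{kl}+\eta)$. Therefore
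\begin{equation}\label{eq:near}
v_l-\mu(y_l)\le\Gamma_{kl}+\eta+\ip{\beta_k-\beta}{y_l-y_k}\le(H-1)\eta .
\end{equation}
Now let $\mu\le V_k$ be any affine function, and put $s=v_k+\eta-\mu(y_k)\ge\eta$. Let $\mu_0$ be a linearization of $V_k$ at $y_k$. Then \eqref{eq:near} applies to $(1-\eta/s)\mu_0+(\eta/s)\mu$. Since $\mu_0(y_l)\le v_l$, we obtain $v_l-\mu(y_l)\le(H-1)s$, and so $v_l+\eta-\mu(y_l)\le Hs$. It follows that the point in \eqref{eq:reflect} lies above the graph of $\mu$. As $V_k$ is the supremum of its affine minorants, the claim is proved.

\emph{Step 4: reflection in $E_k$.} Choose $\zeta'\in E_k$ over the point in \eqref{eq:reflect}. Since $\zeta_l\in E_k$, the point $(H\zeta'+\zeta_l)/(H+1)$ lies in $E_k$, and it lies over $\pi_k$. By centrality of $x_k$, we can write $\zeta_k$ as a convex combination of this point, with weight $1/(n+1)$, and another point of $E_k$. Thus
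\[
\zeta_k=\omega\zeta_l+(1-\omega)\zeta''\quad\text{for some }\zeta''\in E_k,\qquad\omega=\frac1{(n+1)(H+1)}.
\]
Consequently $\zeta_k+\omega(\zeta_{l'}-\zeta_l)\in E_k$ for all $l,l'\ge k$ in $I'$. If $U_k$ denotes the convex hull of these differences $\zeta_{l'}-\zeta_l$, then $\zeta_k+\omega U_k\subset E_k$.

\emph{Step 5: volumes.} The symmetric bodies $W_k=U_k+\frac\eta4\B\subset\R^{2n+1}$ decrease along $I'$. They are bounded by an absolute constant, because $|v_l-v_k|\le|\Gamma_{kl}|+LD$. By Step 4 and \eqref{eq:deep},
\[
\zeta_k-\zeta_l\in W_k\setminus\omega W_l\qquad(k<l\text{ in }I').
\]
The integer $\lfloor\log_2\vol W_k\rfloor$ takes $\lesssim\log(2/\eta)$ values. Consider the indices sharing one value, and let $W$ be the smallest of their bodies. By Lemma \ref{lm:vol}, the differences of the corresponding points $\zeta_k$ lie in $2^{2n+2}W\setminus\omega W$. Comparing volumes shows that there are $\lesssim1$ such indices.
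\end{proof}

\begin{thm}[Complexity of Central StoDCuP]\label{thm:central}
Assume (H0), (H1), (H2) and $n\ge5$. Let $\varepsilon,\kappa,\bar\Delta$ be as in Theorem \ref{thm:main}, and run Central StoDCuP with $\eta=\varepsilon/(14T)$. Then
\[
\E\,\#\{k\ge1:\mathcal R_k>\varepsilon\}\lesssim\bar\Delta\,\kappa^{(n+3)/2}\log(2\kappa).
\]
\end{thm}

\begin{proof}
We follow the proof of Theorem \ref{thm:main}(i), now with $\theta=2\eta$. Since $\eta\le\delta$ for all $\delta\in\mathcal D$, every error of size at least $\theta$ is recorded. Hence $\mathcal E_k\le7T\eta+\E_kS_k=\varepsilon/2+\E_kS_k$.

Count the cost and constraint errors in $[\delta,2\delta)$ by Lemma \ref{lm:central} if $\delta\le\sqrt\eta$, and by the bound $\Delta\delta^{-(n-1/2)}$ from Lemma \ref{lm:path} otherwise. Count the Bellman errors by Lemma \ref{lm:path}(b). This gives
\[
\sum_kS_k\lesssim T\Delta\big(1+\eta^{-(n+1)/2}\log(2/\eta)+\eta^{-(n-3/2)/2}+\eta^{-n/2}\big)\lesssim T\Delta\,\eta^{-(n+1)/2}\log(2/\eta).
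\]
Dividing by $\varepsilon/2=7T\eta$ completes the proof.
\end{proof}

\section{Worst-case instances}\label{sec:lower}

In the first instance below, a small polyhedral term in the cost steers the trial points over a $(2n-1)$-dimensional paraboloid. That a jointly convex cost can prescribe its minimizer as a function of a parameter is known from inverse parametric programming \cite{BDN}. The second instance is a parametric relative of the classical bad example for Kelley's method \cite[Section 3.3.2]{Ne}.

\begin{thm}[Lower bounds]\label{thm:lower}
For each $n$ there is a constant $C_n$ such that, for every integer $q\ge16$, there are instances satisfying (H0) and (H1), with $L,D\le C_n$ and $\Delta\le C_nT$, on which StoDCuP with $\eta_k\equiv0$ behaves as follows under (H2).
\begin{itemize}
\item[(i)] For $n\ge2$ and $T\ge3$, an instance satisfying (EP): whichever optimal solutions are selected, with probability at least $0.9$,
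\[
\mathcal R_k\ge2^{-15}\,T/q^2\quad\text{for all }k\le q^{2n-1}/4 .
\]
\item[(ii)] For $n\ge2$ and $T\ge3$, an instance without nonlinear constraints: for some choice of optimal solutions and subgradients, with probability at least $3/4$,
\[
\Q_1(x_0)-\LB_k\ge T/(8q^2)\quad\text{for all }k\le q^{2n-1}/8 .
\]
\item[(iii)] For $n\ge1$ and $T=3$: whichever optimal solutions are selected, in every realization,
\[
\mathcal R_k\ge1/(12q^2)\quad\text{and}\quad\Q_1(x_0)-\LB_k\ge1/3\quad\text{for all }k\le q^{n+2}.
\]
\end{itemize}
\end{thm}

\begin{proof}
The three instances have a common form. The stages $(2,3),(4,5),\dots$ form $\lfloor(T-1)/2\rfloor\ge T/4$ \emph{blocks}. The remaining stages have $\X_t=\{0\}$ and zero cost. The first stage of a block has zero cost, $\X_t=[0,1]^n$, and the constraint $x=\xi$, where $\xi$ is uniform on a finite set $G\subset[0,1]^n$. The second stage of a block is deterministic, with a cost $f(x,y)$ and a constraint $g(x,y)\le0$ specified below. We write its decision as $x=(x',\tau)\in\R^{n-1}\times\R$.

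Absent constraints are taken to be the constant $-1$. Constant data are initialized exactly, and $\Q^0_t\equiv-T$. No later stage depends on the second decision of a block, so the cost-to-go model in that subproblem is constant. Let $G_q=\{0,\frac1q,\dots,\frac{q-1}q\}$.

In each instance below, $f$, $g$, their initial models and their subgradients are bounded in terms of $n$ when $x\in\X_t$ and $y$ is within distance $2/5$ of $[0,1]^n$, and the subproblem is feasible for all such $y$. This gives (H1) and the bounds on $D$ and $\Delta$. The constant cost-to-go model cancels in \eqref{eq:slope}, so taking $\varrho=2/5$ there bounds $L$ in terms of $n$. This remains true for all gaps $\eta_k\le1$.

\smallskip
(i) Let $N=q^n$ and $G=\{0,\frac1N,\dots,\frac{N-1}N\}\times G_q^{n-1}$, so that $\#G=q^{2n-1}$. We say that $y\in G$ has \emph{label} $i$ if its first coordinate $y_1$ equals $i/N$. Let $u_0,\dots,u_{N-1}$ run through $G_q^{n-1}$ periodically, with period $q^{n-1}$. Take $\X_t=[0,1]^{n-1}\times[0,2n]$, write $v=(x',y)$, and set
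\[
g=|v|^2-\tau,\qquad f=\max_{0\le i<N}\phi_i,\qquad\phi_i=\frac{2i}Ny_1-\frac{i^2}{N^2}+\frac{\tau-2\ip{u_i}{x'}+2n}{8nN^2}.
\]
The initial models are $f^0=\phi_0$ and $g^0=-\tau$. The point $x=(0,2n)$ is feasible whenever $|y|^2\le2n$. Raising $\tau$ by the violation restores feasibility and raises the cost by less than the violation, so (EP) holds.

The last term of $\phi_i$ lies in $[0,1/(2N^2)]$ on $\X_t$. Hence, if $y$ has label $i$, then $\phi_i$ is strictly larger than all other pieces for every $x\in\X_t$. So $\phi_i$ enters the model as soon as label $i$ is drawn.

Fix a block. Let $Y_k$ consist of the origin and the points $v$ at which $g$ was linearized before iteration $k$, so that $\#Y_k\le k$. The model constraint reads
\[
\tau\ge|v|^2-\dist(v,Y_k)^2,
\]
and its right side lies in $[0,2n-1]$. The cost model is strictly increasing in $\tau$. So every optimal solution satisfies this constraint with equality, and its violation is
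\begin{equation}\label{eq:viol}
w=\dist(v,Y_k)^2 .
\end{equation}

Suppose first that $k\le4N$. The $y$-part of each point of $Y_k$ belongs to $G$, and at most $q^{n-1}/32+1$ points of $G$ are closer to it than $1/(64q)$. In total this concerns a fraction at most $\frac18+4q^{1-n}\le\frac12$ of $G$. For all other $y\in G$, \eqref{eq:viol} gives $w\ge(64q)^{-2}$.

Suppose now that $4N<k\le q^{2n-1}/4$. If the label $i$ of $y$ has already been drawn, then $x'$ minimizes $|x'-u_i|^2-\dist((x',y),Y_k)^2$. Comparing with $x'=u_i$ and using \eqref{eq:viol} gives
\[
w\ge\dist((u_i,y),Y_k)^2 .
\]
The $q^{2n-1}$ points $(u_i,y)$, where $y\in G$ has label $i$, are $1/q$-separated. Indeed, two distinct labels with the same $u_i$ differ by at least $q^{n-1}$. So at most a quarter of these points are closer than $1/(2q)$ to $Y_k$.

Consider the fraction of labels not drawn in the first $4N$ iterations, averaged over the blocks. Its mean is at most $e^{-4}$, so it is at most $1/4$ with probability at least $1-4e^{-4}>0.9$. On this event, for all $k\le q^{2n-1}/4$, at least half of the pairs (block, $y$) have $w\ge(64q)^{-2}$. Therefore $\mathcal R_k\ge\frac T4\cdot\frac12\cdot(64q)^{-2}$.

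\smallskip
(ii) Keep $\X_t$ and $v$ as in (i). Take $G=G_q^n$, $f=(|v|^2-\tau)_+$, $f^0=-q^{-2}$, and no constraint. The optimal value is $0$.

For $s\in\R^{2n-1}$, the affine function $\ell_s=|v|^2-|v-s|^2-\tau$ is a linearization of $f$ at the point $v=s$, $\tau=|s|^2$. Given $y$, choose whenever possible an $x'\in G_q^{n-1}$ such that $v=(x',y)$ has not been used before in this block, set $\tau=|v|^2$, and add $\ell_v$. As long as all earlier choices were of this kind, the stored linearizations are at most $-q^{-2}$ at the chosen point, so the point is optimal. Once such a choice has been impossible, use any optimal solutions.

Let $K=\lfloor q^{2n-1}/8\rfloor$ and $M=q^{n-1}\ge16$. Call a block \emph{intact} if no $y$ is drawn more than $M$ times in the first $K$ iterations. The probability that a block is not intact is at most
\[
q^n\binom KMq^{-nM}\le M^2(e/8)^M<1/8 .
\]
So with probability at least $3/4$, at least half of the blocks are intact. In an intact block, up to iteration $K$, the minimum of the cost model is $-q^{-2}$ for every $y\in[0,1]^n$, as we see by taking $\tau=2n$. In the other blocks it is at most $0$. Each cut minorizes the corresponding model value function, so backward induction over the stages gives $\LB_k\le-\frac T8q^{-2}$ for $k\le K$.

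\smallskip
(iii) Take $G=G_q^n$, $K=q^{n+2}$, $\X_3=[0,1]^n$, and
\[
f=\tau+|y|^2,\qquad g=\tfrac1K(1-\tau)_+^K,\qquad f^0=\tau,\qquad g^0=0 .
\]
Feasibility forces $\tau=1$. The linearization of $g$ at $\tau_k<1$ imposes $\tau\ge\tau_k+(1-\tau_k)/K$. So at iteration $k$ every third-stage node has $\tau=\tau_k=1-(1-1/K)^{k-1}$. For $l\le k\le K$ we have $1-\tau_k\ge1/3$ and $\tau_k-\tau_l\ge(k-l)/(3K)$.

The cut $\mathcal C^l_3$ is an affine minorant of $\tau_l+|y|^2$ on $\R^n$. If its slope is $2s_l$, then
\[
\tau_k+|y|^2-\mathcal C^l_3(y)\ge\frac{k-l}{3K}+|y-s_l|^2\qquad(l<k\le K).
\]
If $k-l>q^n/2$, the right side is at least $1/(6q^2)$. There are at most $q^n/2$ other indices $l<k$, and at least half of $G$ is at distance at least $1/(2q)$ from all their points $s_l$. Thus $\tau_k+|y|^2-\Q^{k-1}_3(y)$ is nonnegative on $G$, and it is at least $1/(6q^2)$ on half of $G$.

Finally, the cost of the policy is the mean of $\tau_k+|y|^2$ over $G$, the optimal value is the mean of $1+|y|^2$, and $\LB_k$ is at most the mean of $\Q^{k-1}_3$. Both claims follow.
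\end{proof}

\begin{rem}[Sharpness]
Take $q=\lfloor c\sqrt{T/\varepsilon}\rfloor$ with a small absolute constant $c$, and let $\varepsilon$ be small. By part (i), order $(T/\varepsilon)^{n-1/2}$ iterations pass before the first policy with $\mathcal R_k\le\varepsilon$. This matches Theorem \ref{thm:main}(ii) up to a factor depending only on $n$. By part (ii), the same order can be needed for the lower bound $\LB_k$ alone. Part (i) for $n\ge3$ and part (iii) for $n\le2$ show that $\alpha_n$ is the exact exponent in Theorem \ref{thm:main}(i). Part (iii) also shows that, without (EP), no rate for $\Q_1(x_0)-\LB_k$ can be given in terms of $n,T,L,D,\Delta$. For fixed $T$ and $n\ge5$, Central StoDCuP needs $O(\varepsilon^{-(n+3)/2}\log(1/\varepsilon))$ iterations in expectation on the instances of part (i), whereas every exact implementation needs order $\varepsilon^{-(n-1/2)}$.
\end{rem}

\section{Conclusion}

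We have replaced the almost sure convergence of StoDCuP by a complexity bound that holds under the same assumptions and has the exact exponent $\max\{n-1/2,\,n/2+1\}$. Under an exact penalty condition, for $n\ge2$ and small $\varepsilon$, the worst case is of order $(T/\varepsilon)^{n-1/2}$. The exponent $n-1/2$ comes from linearizing the costs and constraints at exact minimizers of the models. Linearizing at central approximate minimizers nearly halves it for large $n$.

We do not know whether a logarithmic factor is needed in Theorem \ref{thm:main}(i) for $n=3$, or whether the dependence on $\bar\Delta$ there is optimal. We do not claim that the exponent $(n+3)/2$ of Central StoDCuP is sharp, and we have not tried to optimize the constants, which grow rapidly with $n$.

\end{document}
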